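# The worst-case price of symmetric storage

Claude

*Autonomous unpublished manuscript*

**Precision, certificates and retained memories**

The report *Storage capacity* (Attempts 1–3) asks how many random memories a symmetric zero-diagonal network can hold. It certifies storage by integer weights and nonstorage by dual vectors, and it singles out failures caused by symmetry alone. This note asks how large those witnesses can be forced to be, and what symmetry can cost on memories that are easy to store without it.

$$\boxed{B(n,m)=\left(\tfrac14+o(1)\right)n^2\log n\quad\text{whenever } m/n\to\infty.}$$

Here $e^{-B(n,m)}$ is the smallest optimal margin, for weights in $[-1,1]$, of a storable set of at most $m$ memories on $n$ neurons. Without symmetry the exponent is at most $(\frac12+o(1))n\log n$. The sets that give the lower bound can be stored without symmetry by integer couplings of size at most 80.

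All results are worst-case statements about strict fixed points with free fields. They do not concern random samples or the endpoints $\alpha_\pm$.

Q1. How much precision can symmetric storage require?

Q2. How large can the smallest certificate of symmetry-only failure be?

Q3. What fraction of the memories survives when symmetry is imposed?

Table 1: Worst cases over memory sets of unrestricted size.

| Quantity | Without symmetry | With symmetry | Result |
|---|---|---|---|
| Logarithm of the integer weights needed | $\le(\frac12+o(1))n\log n$ | $(\frac14+o(1))n^2\log n$ | R1 |
| Logarithm of the integer dual multipliers needed | $\le\frac12n\log n$ | $(\frac14+o(1))n^2\log n$ | D1 |
| Memories in a minimal infeasible set | $\le n+1$ | $(\frac12+o(1))n^2$ | D1 |
| Storable fraction of a set that is feasible without symmetry | $1$ | $\Theta(n^{-1/2})$ | L1 |

## Model and precision definitions

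A network on $n\ge2$ neurons is a pair $(J,h)$ with $J\in\mathbb R^{n\times n}$, $J_{ii}=0$ and $h\in\mathbb R^n$. It is *symmetric* if $J=J^\top$; *directed* means that symmetry is not required. It stores a nonempty set $D\subseteq\{-1,1\}^n$ if all margins

$$s_i\big((Js)_i+h_i\big),\qquad s\in D,\ i\in[n],$$

are positive. The set $D$ is called:

- *storable* if a symmetric network stores it (the report's event $F$);
- *row-feasible* if a directed network stores it (the event $E$);
- *light* if a directed network with integer parameters and $\max|J_{ij}|\le80$ stores it.

A symmetric network is a vector $\theta\in\mathbb R^d$ with $d=n(n+1)/2$, and its margins form a vector $A\theta$. Each row of $A$ has $n$ nonzero entries, all equal to $\pm1$. The first quantity below comes from item E1 of the report:

$$\rho_*(D)=\max\{\rho\in[0,1]:\ A\theta\ge\rho\mathbf 1\text{ for some }\|\theta\|_\infty\le1\},$$

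$$B(n,m)=\max\{\log(1/\rho_*(D)):\ D\text{ storable},\ |D|\le m\}.$$

Every integer symmetric network storing $D$ has a parameter of size at least $1/\rho_*(D)$.

A *certificate* is a vector $\lambda\ge0$ with $\lambda\ne0$ and $A^\top\lambda=0$. By Gordan's alternative, one exists exactly when $D$ is not storable. Write $L(D)$ for the size of a largest storable subset of $D$. Logarithms are natural unless a base is shown.

## Earlier work and the imported bound

Muroga, Toda and Takasu, "Theory of majority decision elements" (1961), show that integer weights of size $n^{(1/2+o(1))n}$ suffice for one threshold gate. Their bound applies to each row of a directed network. Håstad, "On the size of weights for threshold gates" (1994), shows that it is sharp when $n$ is a power of two.

Alon and Vũ, "Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs", J. Combin. Theory A 79 (1997), extend Håstad's construction. Their theorem is the only nonstandard result imported here.

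**Theorem (Alon–Vũ).** Let $\chi(\ell)$ be the largest absolute value of an entry of the inverse of an invertible $\ell\times\ell$ matrix with entries in $\{0,1\}$. Then $\chi(\ell)=\ell^{(1/2+o(1))\ell}$.

Podolskii, "Perceptrons of large weight" (2009), forces weights $n^{\Omega(n^2)}$ in a quadratic threshold function. Babai, Hansen, Podolskii and Sun, "Weights of exact threshold functions" (2021), study the corresponding problem for equations. In those problems one constraint can involve every coefficient. Here a constraint involves only $n$ coefficients, and each memory must satisfy the constraints of all $n$ neurons at once.

Gardner, Gutfreund and Yekutieli, "The phase space of interactions in neural networks with definite symmetry" (1989), study the cost of symmetry for random patterns. I know of no earlier lower bound on the weights of symmetric storage beyond the single-gate scale.

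## Q1 · Precision

**Q1. How much precision can symmetric storage require?**

### R1. Worst-case precision

*Unconditional; worst case over memory sets*

**(i)** Every storable set is stored by an integer symmetric network with parameters of size at most $(n+1)^{d/2}$.

**(ii)** For $0<\delta<1/4$ there is a load $u=O(\delta^{-2})$ with the following property. For all large $n$ there are a light storable set $D$ and a number $\Lambda$ such that

$$|D|\le un,\qquad \Lambda\ge n^{(1/4-\delta)n^2},\qquad \rho_*(D)\le1/\Lambda.$$

Moreover, every symmetric network storing $D$ ceases to store it when one suitable coupling $J_{ij}=J_{ji}$ is multiplied by $1+1/\Lambda$.

**(iii)** For all large $n$ and all $m\ge\log n$, with absolute implied constants,

$$B(n,m)=\Theta(k^2\log k),\qquad k=\min(m,n).$$

Parts (i) and (ii) give the boxed formula. Part (iii) gives order $n^2\log n$ at every fixed positive load. The last assertion of (ii) shows that the difficulty is one of relative precision as well as dynamic range.

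On the sets in (ii), a symmetric learning rule that starts at zero and makes bounded integer updates needs $\Omega(\Lambda)$ steps. The row-by-row perceptron rule stops after polynomially many, by the perceptron convergence theorem.

**Proof strategy**

1. Encode linear equations on the couplings by memories that constrain only selected neurons.
2. Chain anti-Hadamard systems through shared edges, so that their gains multiply.

The proof is completed after C3.

### R2. Determinant bounds

*Valid for every $n\ge2$ and $m\ge1$*

Assertion R1(i) holds. In addition, every storable $D$ with $|D|\le m$ satisfies

$$1/\rho_*(D)\le2\,m^{m^2}(n+1)^{m+1}.\tag{1}$$

**Proof.** Let $A'$ be a nonempty set of rows of $A$, of rank $r$. Keep $r$ independent columns. The system $A'\theta\ge\mathbf 1$ remains feasible on these columns, and its solution set has a vertex. That vertex solves a nonsingular $r\times r$ subsystem with equality. Multiply it by the absolute determinant of the subsystem. By Cramer's rule and Hadamard's inequality, the result is an integer vector $z$ with

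$$A'z\ge\mathbf 1,\qquad \|z\|_\infty\le\min(n+1,r)^{r/2}.$$

Taking $A'=A$ proves R1(i).

For (1), use the projection network from item C1 of the report. Let $P$ be the orthogonal projection onto the span of the vectors $(s,1)$, $s\in D$. The network $\theta^P$ with $J_{ij}=P_{ij}$ for $i\ne j$ and $h_i=P_{i,n+1}$ has parameters in $[-1,1]$. Every margin of neuron $i$ equals $1-P_{ii}$.

At most $\operatorname{tr}P\le m$ neurons have $P_{ii}=1$. For the others, $1-P_{ii}\ge(n+1)^{-m}$, because the entries of $P$ are integers divided by a Gram determinant of size at most $(n+1)^m$.

Let $A'$ consist of the at most $m^2$ constraints of neurons with $P_{ii}=1$. Take $z$ as above, or $z=0$ if there are none. Then $\|z\|_\infty\le Z:=m^{m^2}$, and every margin of $z$ is at least $-nZ$. All margins of $z+(n+1)^{m+1}Z\,\theta^P$ are therefore at least one, which gives (1). ∎

### Test route: setup

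Use the coordinates $x=(\mathbf 1+s)/2$ and the offsets $b=(h-J\mathbf 1)/2$. The margin of neuron $v$ is then

$$2(2x_v-1)\,\phi_v(x),\qquad \phi_v(x)=(Jx)_v+b_v.$$

Fix $g\ge2$, let $\ell$ be large in terms of $g$, and suppose that

$$n\ge n_1:=(g^2+g+9)\ell.$$

A *cell* consists of $\ell$ neurons, in positions $1,\dots,\ell$. A *module* consists of some *data cells* and one *partner cell*. The modules are:

- $g$ *main* modules, each with $g$ data cells;
- a *relay* module, with one data cell $a_1,\dots,a_\ell$;
- a *probe* module, with one data cell $p_1,\dots,p_\ell$;
- a *seed* module, with one data cell, whose first neuron is called $q$.

Their union $V$ has $g^2+g+6$ cells. Neurons and cells of the main and relay modules are called *working*. Outside $V$, reserve a pair of *control* neurons for each cell and for each position. These fit because $\ell$ is large. All remaining neurons are idle.

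A *group* consists of the neurons of one module in one position. For a data neuron $j$, let $j'$ be the partner neuron in its group, and put $r_j=e_j+e_{j'}$. An *input* is a sum of vectors $r_j$ over data neurons in distinct groups.

A *test* is a triple $(I,y,Y)$. Here $I$ is a nonempty subset of a cell $C$, $y$ is an input vanishing on the module of $C$, and $Y\subseteq I$.

The memory of a test equals $y+\mathbf 1_Y$ on $V$. It equals one on the control pairs of $C$ and of the positions of $I$, and zero elsewhere. Distinct tests have distinct memories. The constraints of the neurons $v\in I$ at this memory are called *tested*.

### C1. Isolating the tested constraints

*One network serves for all tests*

There is a symmetric network, called the *scaffold*, such that at the memory $x$ of every test $(I,y,Y)$,

$$\phi_v(x)=0\quad(v\in I),\qquad (2x_v-1)\phi_v(x)\ge1\quad(v\notin I).$$

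There is also a directed scaffold with integer parameters and couplings of size at most 4.

**Proof.** The starting point is the usual quadratic penalty for a linear constraint, as in Hopfield and Tank (1985). Put $\sigma_v=1$ on data neurons and $\sigma_v=-1$ on partners. Give each $v\in V$ the offset $-2$ and the following symmetric couplings:

- $-4\sigma_v\sigma_w$ to every other neuron $w$ of its group;
- $+1$ to the first control neuron of its position;
- $+1$ to the first control neuron of its cell;
- $-4$ to the first control neuron of every other cell of its module.

Let $C$ be the cell containing $I$. There are three cases.

If $v$ is outside the module of $C$, then $\sum_w\sigma_wx_w=0$ on its group. The group and the offset contribute $4x_v-2$. The controls contribute $0$ or $1$.

If $v\in C$, the rest of its group is zero. Thus $\phi_v=0$ for $v\in I$, while $\phi_v=-1$ and $x_v=0$ for $v\notin I$.

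If $v$ lies in another cell of that module, then $x_v=0$ and at most one member of its group is on. Thus $\phi_v\le4-2+1-4=-1$.

Finally, couple the two neurons of each control pair by $10n$, and give both the offset $-5n$. The set $V$ contributes at most $4n$ in absolute value to their fields. Give idle neurons the offset $-1$.

For the directed version, keep the rows of $V$ and of the idle neurons. Give each control neuron the field $2x_w-1$, where $w$ is the other member of its pair. ∎

Consequently, a set of test memories is storable as soon as a symmetric network makes its tested margins positive: add a large multiple of the scaffold.

### Equation route: setup

Fix a main data neuron $i_1$. There is a variable $W_{ij}=W_{ji}$ for every two working data neurons in different modules. There is one further variable, the *seed* $W_{qi_1}=W_{i_1q}$.

An *equation* is a pair $(I,S)$, standing for the scalar equations

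$$\sum_{j\in S}W_{ij}=0\qquad(i\in I).$$

Here $I$ is a single working data neuron or a whole working data cell. The nonempty set $S$ consists of working data neurons in distinct groups, outside the module of $I$. When $I=\{i_1\}$, it may also contain $q$.

Write $I'=\{i':i\in I\}$. For a neuron $v$ in position $k$ put $\pi_v=r_{p_k}$, and put $\pi_I=\sum_{v\in I}\pi_v$. For a system $\mathcal E$ of equations, let $D(\mathcal E)$ consist of the memories of these tests.

- **(t1)** For each working singleton or working cell $I$: the test $(I,0,\varnothing)$, and $(I,\pi_v,\{v\})$ for each $v\in I$.
- **(t2)** For each $k$ and each $w\in\{p_k,p_k'\}$: the test $(\{w\},r_q,\{w\})$, and $(\{w\},r_j,\varnothing)$ for each working data neuron $j$ in position $k$.
- **(t3)** For $w\in\{q,q'\}$: the tests $(\{w\},r_{p_k},\varnothing)$ for $k\le\ell$, and $(\{w\},r_{a_k},\{w\})$ for $k\le9$.
- **(t4)** For $w\in\{q,q'\}$: the test $(\{w\},\,r_{i_1}+r_{a_1}+\dots+r_{a_9},\,\varnothing)$.
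- **(t5)** For $(I,S)\in\mathcal E$ and $H\in\{I,I'\}$, with $y=\sum_{j\in S}r_j$: the tests $(H,y,\varnothing)$ and $(H,y+\pi_H,H)$.

There are at most $4n_1$ tests of type (t1), $2n_1$ of type (t2), and $n_1$ of types (t3) and (t4) together. Hence

$$|D(\mathcal E)|\le7n_1+4|\mathcal E|.\tag{2}$$

A cell equation imposes $\ell$ scalar equations but costs only four memories. This is what keeps the load bounded.

For an assignment $W$, define a symmetric matrix $J^W$. Put $J^W_{ij}=W_{ij}$ for working data neurons in different modules, and

$$J^W_{qi_1}=J^W_{q'i_1}=\tfrac12W_{qi_1}.$$

All other couplings are zero.

### C2. Encoding equations by memories

*Valid for every system $\mathcal E$ of the form above*

**(a)** $D(\mathcal E)$ is light.

**(b)** If $\mathcal E$ has a solution with nonzero seed, then $D(\mathcal E)$ is storable. Without its two memories of type (t4), it is always storable.

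**(c)** Let a symmetric network store $D(\mathcal E)$ with all margins at least $\rho>0$, and put $W_{ij}=r_i^\top Jr_j$. There is $\varepsilon\ge\rho$, depending only on the couplings and fields of $q$ and $q'$, such that

$$|W_{qi_1}|\ge8\varepsilon,\qquad \Big|\sum_{j\in S}W_{ij}\Big|\le|I|\,\varepsilon\quad\text{for all }(I,S)\in\mathcal E,\ i\in I.\tag{3}$$

**Proof strategy**

1. A tested working neuron must copy its probe, so each equation's error is controlled by the probe coupling.
2. Symmetry lets the probe and seed neurons bound all those couplings by one number.

**Proof of (a).** Give every neuron of $V$ the offset $-1$, and use these directed couplings:

- $J_{vp_k}=2$ for each working $v$ in position $k$;
- $J_{wq}=2$ for each $w$ in the probe module;
- $J_{wa_k}=2$ for $k\le9$, and $J_{wi_1}=-18$, for $w\in\{q,q'\}$.

Every tested field is $\pm1$ with the required sign. Every field has absolute value at most 19 on every state. Adding 20 times the directed scaffold stores $D(\mathcal E)$. The two networks use disjoint couplings, so none exceeds 80 in size.

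**Proof of (b).** Scale the solution so that $W_{qi_1}=-144$. Add the following symmetric couplings to $J^W$:

- $2$ between $p_k$ and each working neuron in position $k$;
- $3$ between each neuron of the probe module and each of $q,q'$;
- $8$ between each of $a_1,\dots,a_9$ and each of $q,q'$.

Use the offset $-1$ on working neurons, $-5$ on the probe module and $-7$ on the seed module.

Couplings inside a module vanish, and $(Jy)_v=0$ for every tested $v$ in (t5). So the tested fields in (t1) and (t5) are $\pm1$ with the required signs. In (t2) they are $6-5>0$ and at most $4-5<0$. In (t3) they are $6-7<0$ and $8-7>0$. In (t4) they are $-72+72-7<0$. Now apply C1.

The zero solution passes every test except (t4), which gives the second assertion.

**Proof of (c).** All tests with the same set $I$ have the same control state. Absorb its contribution into an offset $b_v^I$. For a working neuron $v$, put $\varepsilon_v=(J\pi_v)_v$.

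Let $H$ be a working singleton or cell, and let $v\in H$. The tests (t1) give

$$b_v^H\le-\rho/2,\qquad \varepsilon_v+b_v^H\ge\rho/2,\qquad (J(\pi_w+e_w))_v+b_v^H<0\quad(w\in H\setminus\{v\}).$$

Thus $\varepsilon_v\ge\rho$ and $0<-b_v^H<\varepsilon_v$. Also $(J(\pi_w+e_w))_v\le\varepsilon_v$ for every $w\in H$, including $w=v$.

The tests (t5) give

$$(Jy)_v+b_v^H<0<(Jy)_v+\sum_{w\in H}(J(\pi_w+e_w))_v+b_v^H.$$

Hence $|(Jy)_v|\le|H|\varepsilon_v$. For $i\in I$ in position $k$, add this bound at $v=i$ and $v=i'$:

$$\Big|\sum_{j\in S}W_{ij}\Big|=|r_i^\top Jy|\le|I|(\varepsilon_i+\varepsilon_{i'})=|I|\,W_{ip_k}.$$

Put $\varepsilon=-b_q^{\{q\}}-b_{q'}^{\{q'\}}$. Sum each of (t2), (t3) and (t4) over the two choices of $w$. This gives

$$W_{p_ki}<W_{p_kq},\qquad W_{qp_k}<\varepsilon<\min_{l\le9}W_{qa_l},\qquad W_{qi_1}+\sum_{l\le9}W_{qa_l}<\varepsilon.$$

Since $W$ is symmetric, the first two relations yield $\rho\le W_{ip_k}<\varepsilon$. The last two yield $W_{qi_1}<-8\varepsilon$. ∎

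### Chain route: setup

Take an invertible $\ell\times\ell$ zero-one matrix $M$ attaining $\chi=\chi(\ell)$. Permute its rows and columns so that $|(M^{-1})_{11}|=\chi$. Also put

$$M_0=\begin{pmatrix}0&1&0&0\\0&1&1&0\\0&0&1&1\\1&1&0&1\end{pmatrix}.$$

The first row of $M_0^{-1}$ is $(-2,1,-1,1)$.

There are $G=g^3(g-1)/2$ unordered pairs of data cells in different main modules. Orient each pair, and list them as $(C_\beta,\widetilde C_\beta)$ for $\beta\le G$.

The chain has $N=G\ell$ stages. For $t=(\beta-1)\ell+k$ with $k\in[\ell]$, let $i_t$ be the neuron of $C_\beta$ in position $k$. This also specifies $i_1$. Put

$$w_t=(W_{i_tj})_{j\in\widetilde C_\beta},\qquad M_t=M.$$

For $t\le\ell$, keep only the first four entries of $w_t$ and put $M_t=M_0$ instead.

For each $t<N$, choose a relay data neuron $j_t$ so that all the pairs $\{i_t,j_t\}$ and $\{j_t,i_{t+1}\}$ are distinct. A greedy choice works. Indeed $i_t\ne i_{t+1}$, the pair $\{i_t,i_{t+1}\}$ meets fewer than $4G$ of the other consecutive pairs, and $\ell\ge4G$. Put

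$$\xi_1=W_{qi_1},\qquad \zeta_t=W_{i_tj_t},\quad \xi_{t+1}=W_{j_ti_{t+1}}\quad(t<N),\qquad \xi_{N+1}=(w_N)_1.$$

Apart from the last identification, all these variables and all entries of the $w_t$ are distinct.

The *open chain* is the system

$$M_tw_t+\xi_te_1=0\quad(t\le N),\qquad (w_t)_1+\zeta_t=0,\quad \zeta_t+\xi_{t+1}=0\quad(t<N).\tag{4}$$

The *closed chain* adds the equation $\xi_{N+1}=0$.

Each scalar equation has the permitted form. The equation $\zeta_t+\xi_{t+1}=0$ is imposed at $j_t$; the neurons $i_t$ and $i_{t+1}$ have different positions and so lie in different groups. Every other equation of stage $t$ is imposed at $i_t$.

There are two ways to present either chain. In *split form*, every scalar equation is imposed at a single neuron. In *packed form*, for each $\beta\ge2$ and each row of $M$ after the first, the $\ell$ corresponding scalar equations become one equation for the cell $C_\beta$. The packed form has at most $6G\ell\le3g^2n_1$ equations, so (2) gives

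$$|D(\mathcal E)|\le14g^2n_1.\tag{5}$$

Put $\Lambda=\chi^{N-\ell}$. By the Alon–Vũ theorem, for fixed $g$ and $\ell\to\infty$,

$$\log\Lambda=\Big(\frac{\gamma_g}{4}+o(1)\Big)n_1^2\log n_1,\qquad \gamma_g=\frac{g^4-g^3-2}{(g^2+g+9)^2}.\tag{6}$$

Here $\gamma_2>0$ and $\gamma_g=1-O(1/g)$.

### C3. Amplification survives the errors

*Valid in both forms, for $\ell$ large in terms of $g$*

The open chain has an exact solution with $\xi_1=1$ and $|\xi_{N+1}|=2^\ell\Lambda$. If $W$ and $\varepsilon>0$ satisfy (3) for the open chain, then

$$|\xi_{N+1}|\ge9\ell\Lambda\varepsilon.\tag{7}$$

**Proof.** Solving (4) stage by stage gives $\xi_{t+1}=-(M_t^{-1})_{11}\xi_t$. This proves the first assertion.

Now assume (3). For $t\le\ell$, every equation has error at most $\varepsilon$. The first row of $M_0^{-1}$ gives $|(w_t)_1|\ge2|\xi_t|-5\varepsilon$, and the two relay equations lose at most $2\varepsilon$. Therefore

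$$|\xi_{t+1}|-7\varepsilon\ge2(|\xi_t|-7\varepsilon).$$

Since $|\xi_1|\ge8\varepsilon$, it follows that $|\xi_{\ell+1}|\ge2^\ell\varepsilon$.

For $t>\ell$, each of the $\ell$ rows has error at most $\ell\varepsilon$, and every entry of $M^{-1}$ has size at most $\chi$. Hence $|\xi_{t+1}|\ge\chi|\xi_t|-(\chi\ell^2+2)\varepsilon$. As $\chi,\ell\ge2$, this implies

$$|\xi_{t+1}|-3\ell^2\varepsilon\ge\chi\,(|\xi_t|-3\ell^2\varepsilon).$$

Thus $|\xi_{N+1}|\ge(2^\ell-3\ell^2)\Lambda\varepsilon\ge9\ell\Lambda\varepsilon$. ∎

### Proof of R1

Part (i) was proved in R2. Let $D$ encode the packed open chain. It is light and storable by C2(a), C2(b) and C3.

Apply C2(c) to a network attaining $\rho_*(D)$. The quantity $\xi_{N+1}$ is a sum of four couplings, so $|\xi_{N+1}|\le4$. By (7), $\rho_*(D)\le\varepsilon\le1/\Lambda$.

Now take any symmetric network storing $D$. By (7), one of those four couplings has size greater than $2\ell\Lambda\varepsilon$. It occurs exactly once in some row of $Mw_N+\xi_Ne_1$, because the first column of $M$ is nonzero. Multiplying it by $1+1/\Lambda$ changes that row by more than $2\ell\varepsilon$. Both of its endpoints are main neurons, so $\varepsilon$ is unchanged. The new network violates (3) and does not store $D$.

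For (ii), choose $g=O(1/\delta)$ with $\gamma_g>1-2\delta$, and put $\ell=\lfloor n/(g^2+g+9)\rfloor$. Then (5) and (6) give the assertion with $u=14g^2$.

For the lower bound in (iii), take $g=2$ and $\ell=\lfloor k/840\rfloor$, which is large because $k\ge\log n$. Then $n_1=15\ell\le n$ and $|D|\le56n_1\le m$. By (6), $\log\Lambda=\Omega(k^2\log k)$.

The upper bound in (iii) follows from (i) when $m\ge n$, and from (1) when $\log n\le m<n$. ∎

## Q2 · Dual certificates

**Q2. How large can the smallest certificate of symmetry-only failure be?**

Item D1 of the report bounds the support of a certificate by $d+1$. The next result shows that this bound is asymptotically sharp, even when every row is easy to fit. By comparison, a failing row has $n$ unknowns and already fails on at most $n+1$ memories.

### D1. Extremal certificates

*Unconditional; worst case over memory sets*

**(i)** Every nonstorable set has an integer certificate with at most $d+1$ positive entries, each at most $n^{d/2}$.

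**(ii)** For $0<\delta<1/4$ there is $u=O(\delta^{-2})$ such that, for all large $n$, some light nonstorable set of at most $un$ memories has both of these properties:

- every certificate has at least $(\frac12-\delta)n^2$ positive entries;
- every integer certificate has an entry at least $n^{(1/4-\delta)n^2}$.

**(iii)** For $0<\delta<1/4$ and all large $n$, there is a light nonstorable set in which every subset of at most $(\frac12-\delta)n^2$ memories is storable.

In particular, the largest minimal nonstorable set has $(\frac12+o(1))n^2$ memories.

**Proof strategy**

1. A certificate for the closed chain expresses the seed as a combination of its equations.
2. Almost all equations of the chain are needed in that combination.

**Proof of (i).** Take a certificate of minimal support, of size $k$. The dependencies among its $k$ rows form a line; otherwise a second dependency could be used to cancel an entry while preserving nonnegativity. Those rows therefore have rank $k-1\le d$.

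Keep $k-1$ columns on which they have this rank. The certificate is proportional to the vector of signed maximal minors. Hadamard's inequality bounds each minor by $n^{(k-1)/2}$.

**Proof of (ii) and (iii).** Choose $g$ and $\ell$ as in the proof of R1(ii), and let $D$ encode the closed chain in either form. It is light by C2(a). It is nonstorable, since (3) would give both $|\xi_{N+1}|\le\varepsilon$ and (7).

Let $\lambda$ be a certificate. The $\lambda$-weighted sum of the margins of every symmetric network is zero. Applied to the scaffold, this shows that $\lambda$ is supported on tested constraints. Its total mass $\lambda_0$ on the two constraints of type (t4) is positive, by the second assertion of C2(b).

Let $e(W)=\sum_{j\in S}W_{ij}$ be a scalar equation arising from $(I,S)$. Write $\lambda_e^-$ and $\lambda_e^+$ for the multipliers of neuron $i$ in the tests $(I,y,\varnothing)$ and $(I,y+\pi_I,I)$. Different scalar equations use different constraints.

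For any assignment $W$, consider the network $J^W$ with zero offsets. Its tested fields vanish in (t1), (t2), (t3) and the partner tests of (t5). They equal $\xi_1/2$ in (t4) and $e(W)$ in the remaining tests. Therefore

$$\sum_e(\lambda_e^+-\lambda_e^-)\,e(W)=\tfrac12\lambda_0\,\xi_1\qquad\text{for every }W.\tag{8}$$

*Size of the entries.* Insert the exact solution of the open chain from C3. Only the closing equation $e$ contributes, so

$$|\lambda_e^+-\lambda_e^-|\,2^\ell\Lambda=\lambda_0/2>0.$$

If $\lambda$ is integral, then $\lambda_0\ge2^{\ell+1}\Lambda$, and one of its two summands exceeds $\Lambda$.

*Size of the support.* Fix a stage $t>\ell$ and an index $r$ with $(M^{-1})_{1r}\ne0$. Start from $\xi_1=1$ and solve the equations of all stages before $t$. Put

$$w_t=M^{-1}(c\,e_r-\xi_te_1),$$

choosing $c$ so that $(w_t)_1=0$. Set all later variables to zero.

This assignment satisfies every scalar equation of the closed chain except row $r$ at stage $t$. By (8), that equation has $\lambda_e^+\ne\lambda_e^-$. Thus $\lambda$ has at least $(N-\ell)\nu$ positive entries, where $\nu$ is the number of nonzero entries in the first row of $M^{-1}$.

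That row $z$ satisfies $zM=e_1^\top$. Its nonzero entries therefore solve a nonsingular $\nu\times\nu$ zero-one subsystem with a zero-one right side. Cramer's rule gives $\chi\le\nu^{\nu/2}\le\ell^{\nu/2}$, so $\nu=(1-o(1))\ell$. Hence

$$(N-\ell)\nu=\Big(\frac{\gamma_g}{2}-o(1)\Big)n^2>\Big(\frac12-\delta\Big)n^2$$

for large $n$. The packed form now proves (ii), by (5) and (6).

In the split form, the positive entries just counted lie in distinct memories. A nonstorable subset carries a certificate, which extends by zero to a certificate for $D$. It must therefore contain more than $(\frac12-\delta)n^2$ memories. This proves (iii). ∎

## Q3 · Retained memories

**Q3. What fraction of the memories survives when symmetry is imposed?**

Spink, "Local maxima of quadratic Boolean functions" (arXiv:1310.1570), proves that a symmetric network stores at most $\binom n{\lfloor n/2\rfloor}$ patterns. Thus the storable fraction of the whole cube has order $n^{-1/2}$. The cube is not row-feasible, however. The next result shows that symmetry alone can cause a loss of the same order.

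### L1. Worst-case retention

*Unconditional; the constant $C$ is absolute*

Every nonempty $D\subseteq\{-1,1\}^n$ satisfies

$$L(D)\ge2^{-n}\binom n{\lfloor n/2\rfloor}|D|.$$

For all large $n$, some light set $D$ satisfies $L(D)\le C|D|/\sqrt n$.

**Proof strategy**

1. Average Spink's extremal network over sign changes for the lower bound.
2. For the upper bound, take a product of symmetry-only obstructions and restrict it at every dyadic scale.

The second step needs a restriction estimate. It is a version, for larger alphabets, of Lemma 1.1 of Kane and Williams, "Super-linear gate and super-quadratic wire lower bounds for depth-two and depth-three threshold circuits" (arXiv:1511.07860).

### L2. Restricting an additive threshold function

*Valid for every finite alphabet*

Let $X$ be uniform on $[Q]^K$, and let $f(X)=\mathbf 1\{\sum_c\psi_c(X_c)>\tau\}$ for real functions $\psi_c$. Let $Z$ be an independent uniform $k$-subset of $[K]$. Then

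$$\Pr\{f\text{ is not determined by }(X_c)_{c\notin Z}\}\le2k\sqrt{Q/K}.$$

**Proof.** Put $\eta=Qk^2/K$. We may assume $\eta\le1$.

Form $X^+$ by replacing each coordinate $c\in Z$ with a fixed maximizer of $\psi_c$. Form $X^-$ in the same way with minimizers. The probability in question equals $\mathbb Ef(X^+)-\mathbb Ef(X^-)$.

Let $\widetilde Z$ be an independent copy of $Z$. The density of $X^\pm$ relative to the uniform law has second moment

$$\mathbb E\,Q^{|Z\cap\widetilde Z|}\le\sum_{j=0}^k\binom kj(Q-1)^j(k/K)^j\le e^\eta\le1+2\eta.$$

By Cauchy–Schwarz, each of $X^\pm$ is within total variation distance $\frac12\sqrt{2\eta}$ of $X$. The probability is therefore at most $\sqrt{2\eta}\le2\sqrt\eta$. ∎

### Proof of L1

*Lower bound.* Let $c=n\bmod2$ and $\sigma\in\{-1,1\}^n$. Take $J_{ij}=-\sigma_i\sigma_j$ for $i\ne j$, and $h=c\sigma$. Then $Js+h=s$ whenever $\sigma\cdot s=c$. For uniform $\sigma$, each $s\in D$ satisfies this condition with probability $2^{-n}\binom n{\lfloor n/2\rfloor}$. Averaging proves the bound.

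*Upper bound.* By D1, fix one light nonstorable set $D_0\subseteq\{-1,1\}^{n_0}$. Put $Q=|D_0|$ and $K=\lfloor n/n_0\rfloor$, and define

$$D=D_0^K\times\{1\}^{n-Kn_0}.$$

A block-diagonal network shows that $D$ is light. Fix any symmetric network, and let $X=(X_1,\dots,X_K)$ be uniform on $D_0^K$. It suffices to show that the corresponding memory is stored with probability $O(K^{-1/2})$.

Take a copy $a\in[K]$, a pattern $s\in D_0$, and a neuron $i$ of that copy. Let $f_{a,s,i}(X)$ indicate that the margin of $i$ is positive after $X_a$ is replaced by $s$. This is an additive threshold function of the other $K-1$ copies.

For every $a$ and $X$, some $f_{a,s,i}(X)$ vanishes. Otherwise the diagonal block of $J$, with the fields induced by the other neurons, would store $D_0$.

Order the copies uniformly at random, and let $Z_j$ consist of the first $2^j$, for $0\le j\le j_*=\lfloor\log_2K\rfloor$. Call $a\in Z_j$ *settled at level $j$* if all $Qn_0$ functions $f_{a,s,i}$ are determined by the copies outside $Z_j$. Let $U_j$ be the event that more than half of $Z_j$ is unsettled.

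The event $U_0$ is empty, since $f_{a,s,i}$ does not depend on $X_a$. Given $a\in Z_j$, the set $Z_j\setminus\{a\}$ is a uniform subset of the other copies. So L2 and Markov's inequality give

$$\Pr(U_j)\le C_0\,2^jK^{-1/2},$$

where $C_0$ depends only on $D_0$.

Condition on the ordering and on the copies outside $Z_j$. This determines $U_j$, and also $U_{j+1}$ when $j<j_*$. Each settled copy has a value, determined by the conditioning, that it must avoid if $X$ is to be stored. The copies inside $Z_j$ remain independent and uniform. When $U_j$ fails, the conditional probability of storage is therefore at most $\exp(-2^{j-1}/Q)$.

Take the largest $j$ for which $U_j$ fails. Either $j=j_*$ or $U_{j+1}$ holds. Consequently

$$\Pr\{X\text{ is stored}\}\le e^{-K/(4Q)}+C_0K^{-1/2}\sum_{j\ge0}2^{j+1}e^{-2^{j-1}/Q}=O(K^{-1/2}).\qquad∎$$

## Open obligations by question

None of the results above depends on these problems.

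### Gap 1 · Q1: The constant at a fixed load

Determine whether $B(n,\lfloor un\rfloor)/(n^2\log n)$ converges, and to what. By R1, its lower limit is positive for every $u>0$ and is at least $\frac14-O(u^{-1/2})$ for large $u$. Its upper limit is at most $\frac14$.

### Gap 2 · Q2: Exact minimal obstructions

Decide whether a minimal nonstorable set can have exactly $d+1$ memories for large $n$. D1 determines the leading term only.

### Gap 3 · Q3: The retention constant

Determine the asymptotic value of $\sqrt n\,\min L(D)/|D|$, where the minimum is over row-feasible sets $D$. L1 places it between $\sqrt{2/\pi}-o(1)$ and an absolute constant.
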